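# Polynomially Many Gray Levels Suffice for Generalized Gamma Mixtures with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Gamma mixture models (GΓMMs) of synthetic aperture radar (SAR) images are fitted to histograms, whereas their identifiability has been established for continuous densities. We determine the order of the bit depth that a histogram needs. We consider mixtures of at most $M$ components whose shapes and absolute powers lie in $[1/B,B]$ and whose log-scales lie in $[-B,B]$. Components may be arbitrarily close, and weights may be arbitrarily small. We prove that two distinct such mixtures cross at most $(MB)^{O(1)}$ times, where the available fewnomial and Wronskian bounds are at least exponential in $M$. Hence polynomially many gray levels, placed anywhere, or polynomially many log-cumulants identify the mixture. We then show that one fixed decibel quantizer with $O(\log(MB/\varepsilon))$ bits retains a fraction $1-\varepsilon$ of the total variation distance between every two such mixtures. This order is optimal, and a linear quantizer needs $\Omega(M)$ bits. For fixed $B$ and data clipped to a fixed range, $O(\log(M/\varepsilon))$ bits also retain a fraction $1-\varepsilon$ of the Fisher information.

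**Index Terms:** Synthetic aperture radar (SAR) images, finite mixture model, generalized Gamma distribution, histogram, identifiability, quantization, fewnomials, Wronskian.

## I. INTRODUCTION

A high-resolution SAR image usually contains several kinds of ground cover, and its statistics call for a mixture model. Li, Krylov, Fan, Zerubia and Emery [1] proposed mixtures of Stacy's generalized Gamma distribution (GΓD) [2] for this purpose. They gave an identifiability theorem and an estimator that uses only the gray-level histogram. They also compared 8-bit and 16-bit data, and found that uniform compression can erase structure. Their theorem, however, concerns the continuous density, which the estimator never sees. This leaves open how many gray levels make the problem well posed, and how much information the histogram loses.

Three lines of earlier work bear on these questions. The first is qualitative. Classical identifiability theory [3] uses the entire distribution. Sontag [4] showed that $2r+1$ generic measurements suffice for an analytic model with $r$ parameters, but this gives no guarantee for a prescribed quantizer and no bound on the loss.

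The second line counts the crossings of two densities. For Gaussian mixtures the count is linear in $M$ [5]. The Wronskian method of Voorhoeve and van der Poorten [6] gives polynomial bounds when the components have rational logarithmic derivatives of bounded degree. It was developed by Koiran, Portier and Tavenas [7] and, recently, by Binyamini, Kiro, Logunov, Novikov and Zakharov [8], who also bring up sums of double exponentials. This method gives a polynomial bound for GΓDs with a common power. With unrelated powers the Wronskians have exponentially many terms, and it gives $M^{O(M)}$. Khovanskii's general theory [9] gives $2^{O(M^2)}$.

The third line is fine-quantization theory [10]. It evaluates the loss for a fixed pair of densities. It does not bound the relative loss uniformly over mixtures, whose differences can cancel to high order.

We obtain polynomial bounds for mixtures with parameters in the box (2) below, of size $B$.

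1. Two distinct mixtures cross at most $(MB)^{O(1)}$ times (Theorem 1).
2. Retaining a fraction $1-\varepsilon$ of all total variation distances takes $\Theta(\log(MB/\varepsilon))$ bits. A decibel scale attains this order, whereas a linear scale needs $\Omega(M)$ bits (Theorems 2 and 4).
3. For fixed $B$ and a fixed clipping range, the relative loss of Fisher information with $L$ decibel levels is $O(M^{O(1)}/L^2)$ (Theorem 3).

The proof improves an exponential estimate to a polynomial one. The exponential estimate controls the logarithmic derivatives of all Wronskians. Components with different exponential factors separate exponentially fast along the log-intensity axis. After a polynomial displacement, every pair is therefore either extremely close or separated strongly enough to overcome that estimate. The Wronskian nearly factors there, and Jensen's formula carries the information back.

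The ingredients are classical: estimates of Turán–Tijdeman type [11], [12], minimum-modulus estimates [13], and Wronskian identities [14]. Counting real zeros through the complex growth of Wronskians is in the spirit of [15].

Section II fixes the model and the tools. Section III bounds the cancellation between components. Section IV proves identifiability, Section V treats the bit depth, and Section VI concludes.

## II. MODEL FORMULATION

### A. Mixtures and Histograms

The GΓD with power $\nu\neq0$, shape $\kappa>0$ and scale $\sigma>0$ has density

$$p(x|\nu,\kappa,\sigma)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac x\sigma\Big)^{\kappa\nu-1}e^{-(x/\sigma)^\nu},\qquad x>0. \tag{1}$$

For $B\ge2$, let $\mathcal M(M,B)$ be the set of mixtures of at most $M$ such densities with

$$1/B\le|\nu|\le B,\qquad 1/B\le\kappa\le B,\qquad|\log\sigma|\le B. \tag{2}$$

Powers of both signs may occur in the same mixture.

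A *quantizer* $Q$ with $L$ gray levels is a partition of $(0,\infty)$ into $L$ intervals of positive length. It uses $\log_2L$ bits. We write $Qp$ for the vector of cell probabilities and $\mathrm{TV}$ for total variation distance.

### B. Logarithmic Form and Conventions

In the variable $y=\log x$, the density (1) is a constant multiple of an *atom*

$$f_i(y)=e^{a_iy-t_i(y)},\qquad t_i(y)=e^{\nu_iy+s_i},$$

where $a_i=\kappa_i\nu_i$ and $s_i=-\nu_i\log\sigma_i$. Put $n=\max(2M,\lceil B^2\rceil,n_0)$, with $n_0$ a large absolute constant. We fix at most $n$ distinct atoms satisfying

$$1/n\le|\nu_i|,|a_i|\le n,\qquad a_i\nu_i>0,\qquad|s_i|\le n,$$

and study $F=\sum c_if_i$. An atom is *positive* or *negative* according to the sign of $\nu_i$, and we split $F=F_++F_-$ accordingly. The reflection $y\mapsto-y$ exchanges the two kinds.

The atoms are entire and linearly independent. Indeed, $F_+$ is bounded in the left half-plane and $F_-$ in the right half-plane. If $F=0$, Liouville's theorem makes both constant, and hence zero. Among atoms of one sign, the ratio of any two tends to $0$ or $\infty$ at the appropriate end of the real axis. Thus all coefficients vanish.

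We write $D(z,r)$ for a closed disc and $\|h\|_z=\max_{D(z,1)}|h|$. The notation $X\preceq Y$ means $X\le\exp(n^{O(1)})\,Y$, and $X\approx Y$ means that this holds in both directions.

Implied constants are absolute, except that a statement assuming a bound $n^{O(1)}$ may have constants depending on that exponent. Each such statement is used with finitely many absolute exponents, and $n_0$ is chosen last.

### C. Two Classical Estimates

**Lemma 1:** Let $h$ be holomorphic with $|h|\le H$ on $D(w,\rho+1)$, where $\rho\ge1$ and $H>0$. Suppose $|h(z_0)|\ge e^{-K}H$ for some $z_0\in D(w,\rho)$ and $K\ge1$. Then, with $K'=K(2\rho)^{O(1)}$, the function $h$ has at most $K'$ zeros in $D(w,\rho)$. If $0<\eta\le1/2$, then at each point of that disc at distance at least $\eta$ from all zeros,

$$|h|\ge H\eta^{K'},\qquad |h'/h|\le K'/\eta .$$

*Proof:* Rescale the larger disc to the unit disc. The Poisson–Jensen formula writes $\log(H/|h|)$ as a nonnegative harmonic function plus the sum of the Green functions $g(\cdot,\zeta)$ over the zeros $\zeta$. The total at $z_0$ is at most $K$.

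Harnack's inequality bounds the harmonic part and its gradient on the smaller disc. The inequality $g(z_0,\zeta)\ge(1-|z_0|)(1-|\zeta|)/8$ gives $\sum(1-|\zeta|)=O(K\rho)$, which bounds the number of zeros. At the points in question, $g(\cdot,\zeta)$ and its gradient are at most $(1-|\zeta|)(2\rho)^{O(1)}$ times $\log(1/\eta)$ and $1/\eta$, respectively. ∎

An *$N$-sum* is a function $E(z)=\sum b_ke^{\lambda_kz}$ with at most $N$ terms and real frequencies $\lambda_k\in[-N,N]$. We always take $N\ge n$.

**Lemma 2:** (a) If $E$ has at most $N$ terms and real frequencies in $[-\Lambda,\Lambda]$, where $\Lambda\ge N$, then

$$|E(z+h)|\le\big(\Lambda(1+|h|)\big)^{O(N)}\max_ke^{\lambda_k\operatorname{Re}h}\,\max_{l<N}|E^{(l)}(z)|.$$

In particular, an $N$-sum satisfies

$$\|E\|_{z+h}\le\big(N(1+|h|)\big)^{O(N)}\max_ke^{\lambda_k\operatorname{Re}h}\,\|E\|_z. \tag{3}$$

(b) Split an $N$-sum $E$ at a frequency level whose distance from all its frequencies is at least $N^{-2}$. Both parts have $\|\cdot\|_z$-norm at most $N^{O(N)}\|E\|_z$.

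(c) A real $N$-sum satisfies $\|E\|_y\le e^{N^{3/2}}|E(y)|$ for all real $y$ outside $O(N^2)$ unit intervals.

*Proof:* Newton's interpolation formula gives

$$\sum_kb_ke^{\lambda_kz}\psi(\lambda_k)=\sum_{l}\psi[\lambda_1,\dots,\lambda_{l+1}]\prod_{k\le l}(\partial-\lambda_k)E(z). \tag{4}$$

For (a), take $\psi(\lambda)=e^{\lambda h}$. Its divided differences are at most $|h|^l\max_ke^{\lambda_k\operatorname{Re}h}/l!$. Cauchy's estimates then give (3).

For (b), let $\psi$ be the indicator of one side. Cauchy's integral over a rectangle bounds its divided differences by $N^{O(N)}$.

For (c), let $E\ne0$ and $T=e^{N^{4/3}}$. By (3) and Lemma 1, every unit interval contains a point where $\|E\|_y\le e^{O(N\log^2N)}|E(y)|$. Thus the open set where $|E^{(l)}|>T|E|$ for some $l<N$ contains no unit interval. Its boundary points are zeros of the nonzero sums $E^{(l)}\pm TE$, each of which has fewer than $N$ real zeros by Rolle's theorem. The set therefore has $O(N^2)$ components. Outside it, apply (a). ∎

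## III. CANCELLATION BETWEEN COMPONENTS

### A. Normalized Wronskians

For a set $S$ of indices, put

$$w_S=\operatorname{Wr}(f_i:i\in S)\Big/\prod_{i\in S}f_i,\qquad w_\emptyset=1 .$$

For a pair, $w_{ij}=\pm(a_j-a_i+t_i'-t_j')$. Since $f_i^{(l)}/f_i$ is a polynomial of degree $l$ in $t_i$, each $w_S$ is a nonzero $n^n$-sum. By (3) and Lemma 1, all the $w_S$ together have $n^{O(n)}$ zeros in any unit disc.

Call a point *good* if its distance from all these zeros is at least $\eta=e^{-n^2}$. Every real unit interval contains a good point. Every annulus of width one and radius $n^{O(1)}$ contains a concentric circle of good points. Lemma 1 also gives

$$|w_S'/w_S|\le A:=e^{2n^2}\quad\text{on }D(z,\eta/2)\text{, for every good }z\text{ and every }S. \tag{5}$$

We call $w_S$ *flat* on a disc if $|w_S(z)|\approx|w_S(z')|$ for all good $z,z'$ in that disc.

**Lemma 3:** Partition $S$ into blocks $C$. At every good point,

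$$\prod(|w_{ij}|-2A)_+\le\frac{|w_S|}{\prod_C|w_C|}\le\prod(|w_{ij}|+2A),$$

where the outer products run over the pairs whose members lie in different blocks.

*Proof:* The unnormalized Wronskians satisfy Jacobi's identity $W_{T\cup\{i,j\}}W_T=\pm\operatorname{Wr}(W_{T\cup\{i\}},W_{T\cup\{j\}})$. Hence

$$\left|\frac{w_{T\cup\{i,j\}}\,w_T}{w_{T\cup\{i\}}\,w_{T\cup\{j\}}}\right|=\left|\frac{f_j'}{f_j}-\frac{f_i'}{f_i}+\frac{w_{T\cup\{j\}}'}{w_{T\cup\{j\}}}-\frac{w_{T\cup\{i\}}'}{w_{T\cup\{i\}}}\right|.$$

By (5), this is within $2A$ of $|w_{ij}|$. For disjoint ordered sets $U,V$, multiply over $i\in U$ and $j\in V$, letting $T$ consist of the predecessors of $i$ in $U$ and of $j$ in $V$. The product telescopes to $|w_{U\cup V}/(w_Uw_V)|$. Now add the blocks one at a time. ∎

An entire function $G$ is *$N$-sparse* on a set $\Omega$ if a single $N$-sum $E$ satisfies

$$\|G-E\|_z\le e^{-N^2}\|E\|_z\qquad\text{for all }z\in\Omega .$$

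In the constructions below, $E$ is real whenever the coefficients $c_i$ are real.

**Lemma 4:** Let $N\le n^{O(1)}$ and $1\le\rho\le n^{O(1)}$. Let $\varphi$ be entire, with $|\varphi-t_i|\le1$ on $D(y,\rho+2)$ for all $i\in S$. Suppose that every member of $U=e^\varphi\operatorname{span}_{\mathbb C}\{f_i:i\in S\}$ is $N$-sparse on $D(y,\rho+1)$.

Then a basis of $U$ orthonormal in $L^2(D(y,2))$ has Wronskian of modulus $\approx1$ at the good points of $D(y,\rho)$. Moreover, $w_S$ is flat on that disc.

*Proof:* For $G\in U$, sparsity and (3) show that the norms $\|G\|_z$, for $z\in D(y,\rho+1)$, are $\approx$ to one another and to the $L^2$ norm. Cauchy's estimates give the upper bound on the Wronskian.

Let $z\in D(y,\rho)$ be good, and number $S$ as $1,\dots,m$. Put $W_k=\operatorname{Wr}(e^\varphi f_1,\dots,e^\varphi f_k)$, and let $\omega_k$ be the logarithmic derivative of $W_k/W_{k-1}$. By (5), $|\omega_k|\le3A$ on $D(z,\eta/2)$.

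Set $u_0=G$ and $u_k=(\partial-\omega_k)u_{k-1}$. The Frobenius factorization gives $u_m=0$. Gronwall's inequality for this first-order system, followed by Cauchy's estimates for the $\omega_k$, yields

$$\max_{D(z,1/A)}|G|\le e^4\max_{k<m}|u_k(z)|\preceq\max_{l<m}|G^{(l)}(z)| .$$

We also have $\max_{D(z,2)}|G|\preceq\|G\|_z$ and $\log A=2n^2$. The three-circles theorem, with radii $1/A,1,2$, therefore gives $\|G\|_z\preceq\max_{D(z,1/A)}|G|$. Thus the least singular value of the Wronskian matrix is $\succeq1$, which proves the lower bound.

Finally, this Wronskian is a constant multiple of $w_S\prod_{i\in S} e^{a_iz+\varphi-t_i}$. The modulus of the last product varies by a factor $\preceq1$ on the disc, so $w_S$ is flat. ∎

### B. Nearly Coincident Components

Atoms with nearly equal $t_i$ can cancel even when their shapes are far apart, because the shapes may differ by integers. The next lemma allows for this.

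**Lemma 5:** Let $C$ be a set of positive atoms. Let $t,\nu$ belong to one of them, and suppose $|\nu_i-\nu|\le n^{-7}$ for all $i\in C$. Put

$$F_C=\sum_{i\in C}c_if_i,\qquad G_C=e^tF_C,\qquad\delta(z)=\max_{i\in C}|t(z)-t_i(z)| .$$

There is an $n^8$-sum $E$, with all frequencies at least $1/n$, such that

$$|G_C(z)-E(z)|\le e^{n^9}\delta(z)\|E\|_z\qquad\text{if }\delta(z)\le1, \tag{6}$$

$$|F_C(z)|\le e^{n^9}(1+\delta(z))^{2n^3}\max_{i\in C}|e^{-t_i(z)}|\,\|E\|_z\qquad\text{for all }z. \tag{7}$$

*Proof:* Choose $a_*\in(-\nu,0]$ so that each $(a_i-a_*)/\nu$ is at distance at least $1/(2n)$ from the integers. Let $j_i\in[0,n^2+1]$ be its integer part, and put $d=\sum(j_i+1)\le2n^3$. Define

$$\Phi(z,\tau)=\sum_{i\in C}c_ie^{a_iz}\tau^{j_i}e^{\tau(t(z)-t_i(z))}=\sum_{k\ge0}H_k(z)\tau^k,\qquad E=\sum_{k<d}H_k .$$

Then $G_C=\Phi(\cdot,1)$. The frequencies of $H_k$ are

$$a_i+(k-j_i)\nu+l(\nu_i-\nu),\qquad0\le l\le k-j_i .$$

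They are at least $1/n$. For $k<d$ they lie between $a_*+k\nu$ and $a_*+(k+1)\nu$, at distance at least $n^{-3}$ from both ends. Thus $E$ is an $n^8$-sum, and Lemma 2(b) gives

$$\max_{k<d}\|H_k\|_z\le e^{O(n^8\log n)}\|E\|_z. \tag{8}$$

Fix $z$. List the numbers $t(z)-t_i(z)$, each repeated $j_i+1$ times, as $\mu_1,\dots,\mu_d$. The confluent form of (4), applied in the variable $\tau$, reads

$$\Phi(z,\tau)=\sum_{l<d}\psi_\tau[\mu_1,\dots,\mu_{l+1}]\prod_{k\le l}(\partial_\tau-\mu_k)\Phi(z,0),\qquad\psi_\tau(\mu)=e^{\tau\mu}. \tag{9}$$

For $|\tau|=1$, the Hermite–Genocchi formula bounds the divided difference by $\max_k|e^{\tau\mu_k}|/l!$. The other factor is at most $l!\,(1+\delta)^l\max_{k<d}|H_k|$. Together with (8), this proves (7).

If $\tau=1$ and $\delta\le1$, the first factor differs from $1/l!$ by at most $2\delta/l!$. The second differs from $l!H_l$ by at most $l!\,2^l\delta\max_{k<d}|H_k|$. This proves (6). ∎

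For two positive atoms, put $d_{ij}(y)=\|t_i-t_j\|_y$. Call $y\ge0$ *regular* if no $d_{ij}(y)$ lies in $[e^{-n^{18}},e^{n^{18}}]$. By (3),

$$d_{ij}(y-h)\le n^{O(n)}e^{-h/(2n)}d_{ij}(y),\qquad h\ge0 .$$

The irregular points are therefore covered by $n^2$ intervals of length $n^{20}$.

At a regular point $y$, the triangle inequality makes $d_{ij}(y)<e^{-n^{18}}$ an equivalence relation. We call its classes *clusters*, and write $t_C$ for the function $t_i$ of a chosen member of $C$. Clusters have two properties.

**(C1)** *For each cluster, $G_C=e^{t_C}F_C$ is $n^8$-sparse on the set $\operatorname{Re}z\le y+10$, $|z-y|\le n^{O(1)}$. On this set, $\|t_i-t_C\|_z\le e^{-n^{17}}$ for $i\in C$.*

The second assertion follows from (3). Also $(\partial-\nu_j)(t_i-t_j)=(\nu_i-\nu_j)t_i$ and $t_i(y)\ge e^{-n}$, so powers within a cluster differ by at most $n^{-7}$. Now (6) gives the first assertion.

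**(C2)** *If $i,j$ lie in different clusters, then $\|t_i'-t_j'\|_y\ge e^{n^{18}/2}$, and $|w_{ij}|\ge4A$ at the good points of $D(y,1)$.*

The difference $\Delta=t_i-t_j$ satisfies $\nu_i\nu_j\Delta=(\nu_i+\nu_j)\Delta'-\Delta''$. With (3), this gives $\|\Delta\|_y\le n^{O(n)}\|\Delta'\|_y$, and hence the first assertion. For any pair of atoms, $w_{ij}$ is an $n$-sum, so (3) and Lemma 1 give

$$|w_{ij}(z)|\ge e^{-n^4}\|w_{ij}\|_y\qquad\text{for good }z\in D(y,1). \tag{10}$$

This proves the second assertion.

### C. Separation of the Clusters

Write $S_+$ and $S_-$ for the positive and negative parts of an index set $S$.

**Proposition 1:** Let $y\ge0$ and $1\le R\le n^{O(1)}$. Suppose that $w_{S_-}$ is flat on $D(y,R+n^{24})$. Then $w_S$ is flat on $D(y,R)$ and has $n^{O(1)}$ zeros there. At the good points of $D(y,R)$,

$$|w_S|\succeq|w_{S_-}|\prod_C|w_C|, \tag{11}$$

where $C$ runs over the clusters of $S_+$ at a regular point $y+\rho$ with $R+n^5\le\rho\le R+n^{23}$.

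*Proof:* Such a regular point exists, because the irregular set has length at most $n^{22}$. Take these clusters and $S_-$ as blocks. By (C1), Lemma 4 and the hypothesis, every block Wronskian is flat on $D(y,\rho+2)$.

Choose a good real point $z_*\in[y+\rho-1,y+\rho]$. Every pair from different blocks has $|w_{ij}(z_*)|\ge4A$. For two positive atoms, this is (C2). For positive $i$ and negative $j$, it follows from $t_i'(z_*)\ge n^{-1}e^{n^4-n}$ and $|t_j'(z_*)|\le ne^n$.

Let $\Pi$ be the product of the moduli at $z_*$ of all block Wronskians and of all these $w_{ij}$. Lemma 3 gives

$$|w_S(z_*)|\ge2^{-n^2}\Pi .$$

Take a circle of good points centered at $y$, with radius in $[\rho+1,\rho+2]$. By (3) and (10), the same pairs satisfy $|w_{ij}|+2A\preceq|w_{ij}(z_*)|$ on this circle. Lemma 3 and the flatness of the blocks give $|w_S|\preceq\Pi$ on the circle, and hence inside it.

Lemma 1 now applies with $K=n^{O(1)}$. It bounds the number of zeros and gives $|w_S|\approx\Pi$ at the good points of $D(y,\rho)$. Dropping the factors $|w_{ij}(z_*)|\ge1$ and using flatness of the blocks yields (11). ∎

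Apply the reflected proposition at $y=0$, with radius $n^5+n^{24}$, to the negative atoms alone. Its hypothesis is then trivial. Next apply the proposition at $y=0$, with $R=n^5$, to the set $S$ of all atoms.

This partitions all atoms into clusters, each of one sign. Property (C1) and Lemma 4 apply to every cluster on $D(0,n^5)$, and $|w_S|\succeq\prod_C|w_C|$ at the good points of that disc. For this partition, define

$$m(F)=\max_C\|G_C\|_0 .$$

**Proposition 2:** At every good $z\in D(0,n^5)$,

$$\max_{l<n}|F^{(l)}(z)|\succeq\max_C|e^{-t_C(z)}|\,\|G_C\|_0. \tag{12}$$

Throughout the strip $|\operatorname{Im}z|\le1/n$,

$$|F(z)|\preceq e^{-|\operatorname{Re}z|/(2n)}\,m(F). \tag{13}$$

*Proof:* For each member $G$ of each cluster basis from Lemma 4, form the column with entries

$$e^{t_C(z)}\big(e^{-t_C}G\big)^{(l)}(z),\qquad0\le l<|S| .$$

The resulting square matrix has entries of modulus $\preceq1$. Its determinant is $\pm w_S/\prod_Cw_C$ times the product of the Wronskians of the bases, so it has modulus $\succeq1$. The inverse matrix therefore has norm $\preceq1$. The matrix maps the coordinates of the functions $G_C$, multiplied by $e^{-t_C(z)}$, to the derivatives of $F$ at $z$. This proves (12).

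For (13), it suffices by reflection to treat a positive cluster. We use (7), where $\|E\|_0\le2m(F)$. In the strip, $\operatorname{Re}t_i\ge|t_i|/2$. Put $u=\operatorname{Re}z$.

If $u\le0$, then $\delta\le2e^n$, and (3) gives

$$\|E\|_z\preceq(1+|u|)^{O(n^8)}e^{-|u|/n}m(F)\preceq e^{-|u|/(2n)}m(F).$$

If $u\ge0$, the growing factors in (7) are at most $\exp(n^{O(1)}(1+u))$, while $|e^{-t_i}|\le\exp(-e^{u/n-n}/2)$. Both cases give (13). ∎

### D. The Power-Law Tail

**Lemma 6:** There is a number $N_*$ with $n^8\le N_*\le n^{O(1)}$ such that every combination of the positive atoms is $N_*$-sparse on the set

$$\operatorname{Re}z\le-2N_*^2,\qquad|\operatorname{Im}z|\le|\operatorname{Re}z| .$$

*Proof:* Apply Proposition 2 to the positive atoms alone, and normalize $m(F)=1$. Put $y_0=-n^3$ and $y_1=y_0-n^4$. On the unit discs around these points, all $|t_i|\le1$. Hence (12) and Cauchy's estimates give $\|F\|_{y_1}\succeq1$.

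For each cluster, expand $e^{-\tau t_C}\Phi(\cdot,\tau)=\sum_kV_{C,k}\tau^k$. Then

$$V_{C,k}=\sum_{i\in C,\ j_i\le k}c_ie^{a_iz}\frac{(-t_i)^{k-j_i}}{(k-j_i)!},\qquad F=\sum_{C,k}V_{C,k}.$$

Equations (8) and (9), with Cauchy's estimate on $|\tau|=1$, give $\|V_{C,k}\|_{y_0}\preceq1$ uniformly in $k$.

Each $V_{C,k}$ has at most $n$ terms, with frequencies between $(k-2n^2)/n$ and $(k+1)n$. Let $z=y_0-u+iv$, where $u\ge n^4$ and $|v|\le2u$. For $k\ge n^3$, Lemma 2(a) gives

$$\|V_{C,k}\|_z\preceq(knu)^{O(n)}e^{-(k-2n^2)(u-1)/n}\le e^{-ku/(2n)}.$$

Choose an integer $K$ with $n^8\le K\le n^{O(1)}$, large enough to absorb the preceding implied factors. Put $N_*=nK$. Then $E=\sum_C\sum_{k<K}V_{C,k}$ is an $N_*$-sum, and

$$\|F-E\|_z\le e^{K-Ku/(2n)},\qquad\|E\|_{y_0}\le e^{2K},\qquad\|E\|_{y_1}\ge e^{-2K}. \tag{14}$$

Split $E=E_{\rm lo}+E_{\rm hi}$ at a level in $[K/(8n),K/(4n)]$ to which Lemma 2(b) applies. That lemma and (3) give

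$$\|E_{\rm hi}\|_{y_1}\le\exp\big(O(nK\log n)-Kn^3/8\big)\le e^{-3K}.$$

Thus $\|E_{\rm lo}\|_{y_1}\ge e^{-3K}$. Applying (3) from $z$ to $y_1$, and then Lemma 2(b) at $z$, we obtain

$$e^{-3K}\le(N_*u)^{O(N_*)}e^{Ku/(4n)}\|E\|_z .$$

Since $u\ge n^4$, this implies $\|E\|_z\ge e^{-Ku/(3n)}$. By (14), the relative error is at most $e^{K-Ku/(6n)}$. This is below $e^{-N_*^2}$ when $u\ge N_*^2$, a range that covers the stated set. ∎

## IV. IDENTIFIABILITY FROM FINITELY MANY GRAY LEVELS

**Theorem 1:** A nontrivial real linear combination of at most $2M$ distinct GΓDs satisfying (2) has at most $Z=(MB)^{O(1)}$ zeros in $(0,\infty)$, counted with multiplicity. The exponent is an absolute constant.

*Proof:* Discard atoms with zero coefficient. By reflection, it suffices to count the zeros of $F$ with $y\ge0$.

*Step 1: each unit interval contains $n^{O(1)}$ zeros.* Fix $y\ge0$ and an index set $S$, and put $R'=1+n^{24}$. We claim that $w_{S_-}$ is flat on $D(y,R')$.

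If $y\ge2N_*^2+3R'$, this follows from the reflection of Lemma 6 and from Lemma 4 with $\varphi=0$. Otherwise, $D(y,R')$ lies in a disc of radius $n^{O(1)}$ centered at zero, and the reflection of Proposition 1 applies to $S_-$.

Proposition 1 now shows that every $w_S$ has $n^{O(1)}$ zeros in $D(y,1)$. We use the theorem of Voorhoeve and van der Poorten [6], also stated in [7, Theorem 21]. It implies that a sum of $k$ linearly independent real-analytic functions $g_1,\dots,g_k$ has at most

$$k-1+2\sum_{j\le k}\#\{\text{zeros of }\operatorname{Wr}(g_1,\dots,g_j)\}$$

zeros on an interval, with all zeros counted on that interval and with multiplicity. Step 1 follows.

*Step 2: the zeros lie in $n^{O(1)}$ unit intervals.* Remove $[0,N_*^3]$ and the intervals covering the irregular points. On each remaining interval, the clusters are constant by continuity, and

$$F=\sum_Ce^{-t_C}G_C+F_- . \tag{15}$$

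Omit terms that vanish identically. The approximating sum in Lemma 5 does not depend on the point, so each $G_C$ is $n^8$-sparse on the whole interval. By the reflection of Lemma 6, $F_-$ is $N_*$-sparse there.

Next remove the exceptional intervals of Lemma 2(c) for all the approximating sums and for all the differences $t_C'-t_{C'}'$. Altogether we have removed $n^{O(1)}$ unit intervals. On what remains, no term of (15) vanishes, and

$$|G_C'/G_C|\le4e^{n^{12}},\qquad|F_-'/F_-|\le4e^{N_*^{3/2}}.$$

By (C2) and the inequality $y\ge N_*^3$, we also have

$$|t_C'-t_{C'}'|\ge e^{n^{17}}\quad(C\ne C'),\qquad t_C'\ge e^{N_*^2}.$$

Consequently, on each remaining interval, the logarithm of the absolute ratio of any two terms of (15) has derivative of constant sign and modulus at least one.

At a zero of $F$, two terms must have moduli within a factor $n$ of each other. For each pair, this occurs only on a subinterval of length at most $2\log n$. This proves Step 2, and the two steps prove the theorem. ∎

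**Corollary 1:** Two members of $\mathcal M(M,B)$ have the same distinct components and weights if any one of the following holds.

1. Their cell probabilities agree for some quantizer with more than $Z$ gray levels.
2. Their densities agree at more than $Z$ points of $(0,\infty)$.
3. Their first $Z$ log-cumulants agree, where $Z$ is taken to be an integer.

Moreover, every member of $\mathcal M(M,B)$ has at most $(MB)^{O(1)}$ modes.

*Proof:* In the first case, every cell contains a zero of the difference in its interior. The second case is immediate.

In the third case, the difference $F$ is orthogonal to all polynomials in $y$ of degree at most $Z$. If $F\neq0$, the polynomial with simple roots at its sign changes contradicts this. In each case $F=0$, and linear independence identifies the components and weights.

Finally, $xp'(x)$ is a nonzero combination of at most $2M$ GΓDs, with shapes $\kappa_i$ and $\kappa_i+1$. Apply Theorem 1 with $B+1$ in place of $B$. ∎

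## V. RADIOMETRIC RESOLUTION: RESULTS AND DISCUSSIONS

### A. Total Variation

Identifiability alone allows quantization to shrink some distances by a very large factor. A decibel scale prevents this.

**Theorem 2:** There is $K=(MB)^{O(1)}$ with the following property. For $0<\varepsilon\le1/2$, put $h=\sqrt\varepsilon/K$ and $Y=K\log(1/\varepsilon)$. Let $Q$ have the thresholds $e^{kh}$, for integers $k$ with $|kh|\le Y+h$. Then

$$\mathrm{TV}(Qp,Qq)\ge(1-\varepsilon)\,\mathrm{TV}(p,q)\qquad\text{for all }p,q\in\mathcal M(M,B). \tag{16}$$

This quantizer has at most $(MB)^{O(1)}\varepsilon^{-1/2}\log(1/\varepsilon)$ gray levels.

*Proof:* Let $F\ne0$ be the difference of the two densities in the variable $y$. Shifting the contour in its Fourier integral and using (13) gives

$$|\widehat F(\xi)|\preceq m(F)e^{-|\xi|/n}.$$

Also $|\widehat F|\le\|F\|_{L^1}$. Fourier inversion with the geometric mean of these two bounds yields

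$$\max_{l<n}\sup_{\mathbb R}|F^{(l)}|\preceq\big(m(F)\|F\|_{L^1}\big)^{1/2}.$$

Take a cluster attaining $m(F)$. At a good real point near $-n^3$ or $n^3$, according to the sign of the cluster, we have $t_C\le1$. Equation (12) then gives $m(F)\preceq\|F\|_{L^1}$.

Hence, for some $P=n^{O(1)}$,

$$|\widehat F(\xi)|\le\min\big(1,e^{P-|\xi|/n}\big)\|F\|_{L^1},\qquad\int_{|y|>Y}|F|\le e^{P-Y/(2n)}\|F\|_{L^1}.$$

Integrating the first bound against $|\xi|$ gives the Bernstein-type inequality

$$\sup_{\mathbb R}|F'|\le O(n^2P^2)\,\|F\|_{L^1}.$$

A cell $I$ loses $\int_I|F|-|\int_IF|$ of the $L^1$ norm. An interior cell loses nothing unless $F$ changes sign in it, and then it loses at most $h^2\sup|F'|$. By Theorem 1, the total relative loss is at most

$$O(Zn^2P^2h^2)+e^{P-Y/(2n)}.$$

This is at most $\varepsilon$ for a suitable $K=n^{O(1)}$. ∎

The quantizer does not depend on the number of pixels. The usual minimum-distance argument [16] therefore gives an error bound with no discretization term.

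**Corollary 2:** Take $\varepsilon=1/2$ in Theorem 2, so that $L=(MB)^{O(1)}$. Let $\hat h$ be the normalized histogram of $N$ independent pixels with an arbitrary law $p_0$ on $(0,\infty)$. If $\hat p$ minimizes $\mathrm{TV}(Qp,\hat h)$ over $\mathcal M(M,B)$, then

$$\mathbb E\,\mathrm{TV}(\hat p,p_0)\le5\inf_{p\in\mathcal M(M,B)}\mathrm{TV}(p,p_0)+2\sqrt{L/N}.$$

*Proof:* For any $p$ in the model, (16) and minimality give

$$\mathrm{TV}(\hat p,p)\le4\,\mathrm{TV}(\hat h,Qp)\le4\,\mathrm{TV}(\hat h,Qp_0)+4\,\mathrm{TV}(p_0,p).$$

The Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm{TV}(\hat h,Qp_0)\le\frac12\sqrt{L/N}$. The triangle inequality completes the proof. ∎

### B. Fisher Information of Clipped Data

Fix $Y\ge1$. Clipping records $y=\log x$ when $|y|\le Y$, and otherwise records only the side on which it falls. Write $p^{\rm cl}$ for the clipped law. Let $Q_L$ divide $[-Y,Y]$ into $L$ equal cells and keep the two saturation cells.

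Let $D_\phi(p\|q)=\int\phi(dp/dq)\,dq$, where $\phi\in C^2(0,\infty)$, $\phi(1)=0$ and $\phi''>0$. This includes the squared Hellinger distance and the Kullback–Leibler divergence.

**Theorem 3:** There are an absolute constant $\gamma$ and a constant $c=c(B,Y,\phi)$ such that, for all $p,q\in\mathcal M(M,B)$,

$$D_\phi(Q_Lp\|Q_Lq)\ge\big(1-cM^\gamma/L^2\big)\,D_\phi(p^{\rm cl}\|q^{\rm cl}).$$

At interior parameter values, the Fisher information matrices satisfy the same inequality as quadratic forms, with $c=c(B,Y)$.

*Proof:* In this proof, $c$ denotes constants depending on $B,Y,\phi$, and norms are taken on $[-Y,Y]$. Enlarge $n$ so that $n\ge Y$ and all $t_i\le n$ on this interval. We still have $n\le cM$.

Let $F=p-q$ in the variable $y$, and write $m=m(F)$. By (12), some derivative of order below $n$ has sup norm at least $e^{-P}m$, where $P=n^{O(1)}$.

By (13), the $k$th Chebyshev coefficient of $F$ on $[-Y,Y]$ has modulus $\preceq(1+n^{-2})^{-k}m$. After increasing $P$, the truncation $F_d$ of degree $d$ therefore approximates $F$ and its first $n$ derivatives within $e^{P-d/n^3}m$.

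Take $d$ to be a sufficiently large fixed power of $n$. Markov's inequality $\|F_d^{(l)}\|_\infty\le d^{2l}\|F_d\|_\infty$ gives

$$\|F_d\|_\infty\ge\tfrac12d^{-2n}e^{-P}m,$$

which exceeds the approximation error by a factor of at least $e^n$. Combining Markov's inequality with Nikolskii's inequality $\|F_d\|_\infty\le(d+1)\|F_d\|_{L^2}$, we obtain

$$\|F\|_\infty+\|F'\|_\infty\le O(d^3)\|F\|_{L^2}.$$

On $[-Y,Y]$, both densities lie between $1/c$ and $c$, and their derivatives are bounded by $c$. Thus $r=p/q=1+F/q$ satisfies $|r'|\le cd^3\|F\|_{L^2}$.

On each cell, expand $\phi(r)$ about the $q$-average of $r$. The linear term integrates to zero, so the loss of divergence is at most $cL^{-2}d^6\|F\|_{L^2}^2$. Expanding about $1$ instead, and using convexity on the two saturation cells, gives $D_\phi(p^{\rm cl}\|q^{\rm cl})\ge\|F\|_{L^2}^2/c$. This proves the first claim.

For the second, apply the first to the Kullback–Leibler divergence along a line of parameters and compare the second-order terms. ∎

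### C. Necessary Bit Depth

**Theorem 4:** Suppose that a quantizer with $L$ gray levels satisfies (16), where $0<\varepsilon\le1/2$. Then, for an absolute constant $c>0$,

$$L\ge\max\big(2,\ M,\ cB,\ c\varepsilon^{-1/2}\big).$$

If its thresholds are $\Delta,2\Delta,\dots,(L-1)\Delta$ for some $\Delta>0$, then also $L\ge ce^{M/4}$.

*Proof:* Clearly $L\ge2$. Fix $M$ distinct components. The affine map from their weights to the cell probabilities is injective, so $L\ge M$.

Next consider two exponential densities with log-scales $u$ and $u+1$. Their total variation distance is a positive constant. Some subinterval of $[-B+1,B-1]$ of length at least $B/L$ contains no log-threshold. Put $u$ at its center. If $B/L$ is large, both densities have nearly all their mass in one cell, contradicting (16). Thus $L\ge cB$.

In the variable $y$, these two densities have a single simple crossing, at $u+\log(e/(e-1))$. Place it at the center of a threshold-free subinterval of $[-\frac12,\frac12]$ of length at least $1/L$. Both log-scales then lie in $[-2,2]$. The loss in that cell is at least a constant times $L^{-2}$, so $L\ge c\varepsilon^{-1/2}$.

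For linear thresholds, consider for even $k$ the probability density

$$g_k(y)\propto y^ke^{y-e^y}.$$

The integral of $y^ke^{y-e^y}$ over $y>0$ is $O(2^{-k}k!)$, and its integral over $y<0$ is $(1+o(1))k!$. Hence $g_k$ is within $o(1)$ in $L^1$ of the density of minus a Gamma variable with shape $k+1$. In particular, $\|g_{2k}-g_k\|_{L^1}\to2$, while the mass of both densities on $y\ge-k/2$ tends to zero.

In the factors $y^k$ and $y^{2k}$, replace $y$ by $(e^{hy}-1)/h$ and renormalize. As $h\downarrow0$, the resulting densities converge to $g_k$ and $g_{2k}$ in $L^1$. Their difference is a combination of $2k+1$ Gamma components with shapes $1+jh\le2$, and its coefficients sum to zero. It is therefore a multiple of $p-q$ for some $p,q\in\mathcal M(2k+1,2)$.

Take the largest even $k$ with $2k+1\le M$. For large $M$, (16) forces $\Delta<e^{-k/2}$, since otherwise almost all of this difference lies in the first cell and cancels there. A fixed pair of exponential densities forces $(L-1)\Delta\ge c$. Thus $L\ge ce^{M/4}$, after adjusting $c$ to cover bounded $M$. ∎

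Theorems 2 and 4 show that the least bit depth for (16) is $\Theta(\log(MB/\varepsilon))$. For fixed $B$ and $\varepsilon$, a linear scale needs exponentially more bits than a decibel scale. This is a worst-case counterpart of the loss under uniform compression observed in [1].

## VI. CONCLUSION

For GΓMMs with parameters bounded as in (2), polynomially many gray levels or log-cumulants determine the model, without any separation of components or lower bound on weights. A fixed decibel histogram of polynomial size nearly preserves every total variation distance within the model, and its bit depth has the optimal order.

The polynomial exponents obtained here are large and have not been optimized, so the results do not certify a particular 8-bit or 16-bit format. Dependence on $B$ is necessary for distance preservation. We have not determined whether it can be removed from the polynomial bound on crossings.
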